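\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[font=small, labelfont=bf]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ccol}{\mathcal{C}_{\mathrm{col}}}
\newcommand{\Crow}{\mathcal{C}_{\mathrm{row}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Field Size Lower Bounds for Optimal Average-Radius List-Decoding and for Maximally Recoverable Tensor Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

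\begin{abstract}
Over a field of size $2^{O(Ln)}$, a random Reed--Solomon (RS) code of length $n$ meets the generalized Singleton bound exactly, in the average-radius sense, for all list sizes up to $L$. To our knowledge, no lower bound on the field size larger than $2^n$ was known for this property. We show that the exponent must grow with $L$. For fixed rate and $2\le L\le n$, every linear code with the property needs a field of size $2^{\Omega(nL^{1/9})}$, and of size $2^{\Omega(nL^{0.36})}$ if the field is prime. In particular, linear codes that are optimal in this sense for all list sizes require super-exponential fields. For RS codes with random evaluation points we prove the tight bound $2^{\Omega(Ln)}$.

These codes correspond to maximally recoverable (MR) tensor codes with one parity check per column. With two or more checks in each direction we obtain a tight bound for all codes. For an $m\times n$ grid with $a\ge2$ checks per column and $b\ge2$ checks per row, where $16\le m\le n$ and $a/m\le b/n\le 1/2$, the smallest field that admits an MR tensor code has size $(n/b)^{\Theta(bm)}$. On the $n\times n$ grid this is $n^{\Theta(n)}$ for constant $b$ and $2^{\Theta(n^2)}$ for $b=\Theta(n)$.

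The proofs treat repeated interpolation in a code as a circuit that adds and multiplies field elements. For list-decoding we combine this with sum-product estimates.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear $[n,k]$ code over $\F_q$ is a $k$-dimensional subspace $\cC\subseteq\F_q^n$, and its rate is $R=k/n$. The basic example is the \emph{Reed--Solomon (RS) code} with distinct evaluation points $\alpha_1,\dots,\alpha_n\in\F_q$, whose codewords are the vectors $(f(\alpha_1),\dots,f(\alpha_n))$ with $\deg f<k$. RS codes have the largest distance possible for their rate, and they exist as soon as $q\ge n$. They can also be exactly optimal for list-decoding, but the known proofs of this need enormous fields. This paper asks how much of that is unavoidable.

\paragraph{Optimal list-decoding.}
Let $\Delta(\cdot,\cdot)$ denote Hamming distance. A code is \emph{$(\rho,L)$-list-decodable} if no Hamming ball of radius $\rho n$ contains more than $L$ codewords. By the generalized Singleton bound of Shangguan and Tamo \cite{ST20}, the radius $\rho$ cannot exceed $\frac{L}{L+1}(1-R)$, up to rounding. We study the codes that attain this radius in the following average-radius sense.

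\begin{definition}\label{def:opt}
A linear $[n,k]$ code $\cC\subseteq\F_q^n$ is \emph{$L$-optimal} if for every $1\le t\le L$, every $y\in\F_q^n$, and all distinct $c_0,\dots,c_t\in\cC$,
\[
\sum_{i=0}^t\Delta(c_i,y)>t(n-k).
\]
\end{definition}

This property was studied by Roth \cite{Rot22}, and is called LD-MDS($\le L$) in \cite{BGM23}. Shangguan and Tamo reduced the optimality of RS codes to the nonsingularity of certain \emph{intersection matrices}. Guo, Li, Shangguan, Tamo, and Wootters \cite{GLSTW} proved nonsingularity for a large class of these matrices using tree packings. They asked whether RS codes can be exactly optimal, and what field size this would take. Brakensiek, Gopi, and Makam \cite{BGM23} answered the first question: for an absolute constant $C$, a random RS code over a field of size at least $2^{CLn}$ is $L$-optimal with high probability.

The second question has remained open. The quantity $2^{CLn}$ comes from a union bound over all the ways in which $L+1$ codewords can agree with a received word. In the other direction, Brakensiek, Dhar, and Gopi \cite{BDG24} showed that a $2$-optimal code needs $q\ge\binom{n-2}{k-1}-1$. We are not aware of any lower bound exceeding $2^n$, for any list size. For $L=\Theta(n)$ and constant rate, the known bounds were thus $2^{\Omega(n)}$ and $2^{O(n^2)}$.

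\paragraph{Maximally recoverable tensor codes.}
A similar gap appears in distributed storage. An \emph{$(m,n,a,b)$ tensor code} $\Ccol\otimes\Crow$ is the space of $m\times n$ matrices whose columns lie in a linear $[m,m-a]$ code $\Ccol$ and whose rows lie in a linear $[n,n-b]$ code $\Crow$. It \emph{corrects} an erasure pattern $E\subseteq[m]\times[n]$ if no nonzero codeword is supported in $E$. Following Gopalan et al.\ \cite{GHK17}, it is \emph{maximally recoverable} (MR) if it corrects every pattern that is corrected by some $(m,n,a,b)$ tensor code over some field of the same characteristic.

For $a=1$ this is the list-decoding problem again. If $\Ccol$ is the single parity check code, then the tensor code is MR if and only if the dual of $\Crow$ is $(m-1)$-optimal \cite{BGM22,BGM23}. For general $a$, the known upper bound on the field size is again a union bound over patterns, and the lower bounds we know of are inherited from the case $a=1$. For example, when $m=n$ and $a,b$ are constants, the upper bound is $n^{O(n)}$ and those lower bounds are polynomial in $n$.

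\paragraph{Motivating question.}
Is the union bound the truth, or can a well-chosen code avoid all bad patterns over a much smaller field? The second possibility does occur for a neighboring family. On the $n\times n$ grid with one check per row, one per column, and one global check, the union bound gives $n^{O(n)}$, but the optimal field size is $2^{\Theta(n)}$ \cite{KLR19}.

\subsection{Contributions}

We show that the union bound is tight, up to the constant in the exponent, for tensor codes with $a,b\ge2$ in a wide range of parameters, and for the $L$-optimality of random RS codes. For arbitrary $L$-optimal codes we show that the exponent grows polynomially with $L$. Table~\ref{tab} summarizes the results.

\paragraph{Optimal list-decoding needs super-exponential fields.}
Our first theorem applies to every linear code. A version for all rates, with explicit constants, is Theorem~\ref{thm:ld-detail}.

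\begin{theorem}[Field size of $L$-optimal codes]\label{thm:ld}
For every $R\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ with $Rn\in\mathbb{Z}$ and all $2\le L\le n$. If a linear $[n,Rn]$ code over $\F_q$ is $L$-optimal, then
\[
q\ge 2^{cnL^{1/9}}.
\]
If moreover $q$ is prime, then $q\ge2^{cnL^{0.36}}$.
\end{theorem}

By \cite{BGM23}, a code is \emph{MDS($\ell$)}, that is, higher-order MDS of order $\ell$, if and only if its dual is $(\ell-1)$-optimal. So for $3\le\ell\le n$, MDS($\ell$) codes of fixed rate need $q\ge2^{\Omega(n\ell^{1/9})}$. The same work shows that a code is MDS($\ell$) for all $\ell$ exactly when it attains every generic zero pattern. By the GM-MDS theorem \cite{Lov18,YH19}, any one such pattern is attained by an RS code over a field of size $O(n)$. Theorem~\ref{thm:ld} shows that a code of fixed rate attaining all of them needs a field of size $2^{\Omega(n^{10/9})}$.

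\paragraph{A tight bound for random RS codes.}
Theorem~\ref{thm:ld} does not reach the linear dependence on $L$ of the upper bound. We do obtain it when the evaluation points are random, as they are in \cite{GLSTW,BGM23}.

\begin{theorem}[Random evaluation points]\label{thm:random}
For every $R\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ with $Rn\in\mathbb{Z}$, all $2\le L\le n$, and all prime powers $q\le2^{cLn}$. Let $\alpha_1,\dots,\alpha_n\in\F_q$ be independent and uniform. The probability that they are distinct and define an $L$-optimal $[n,Rn]$ RS code is at most $2^{-cn}$.
\end{theorem}

Together with \cite{BGM23}, this shows that random RS codes of fixed rate become $L$-optimal at field size $2^{\Theta(Ln)}$. Theorems~\ref{thm:ld} and~\ref{thm:random} concern the average-radius property of Definition~\ref{def:opt}. We do not prove them for ordinary list-decoding.

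\paragraph{The field size of MR tensor codes.}
With at least two checks in each direction, we match the union bound without assuming that the code is random.

\begin{theorem}[Field size of MR tensor codes]\label{thm:tensor}
Let $16\le m\le n$ and $a,b\ge2$ be integers with $a/m\le b/n\le1/2$. Every MR $(m,n,a,b)$ tensor code over $\F_q$ satisfies
\[
q\ge(n/b)^{bm/80}.
\]
Conversely, such a code exists over $\F_q$ for every prime power $q\ge(n/b)^{5bm}$.
\end{theorem}

The new part is the lower bound. After transposing if necessary, the theorem covers every $n\times n$ grid with $n\ge16$ and $2\le a,b\le n/2$. Even two checks per row and two per column force a field of size $n^{\Omega(n)}$. A more general lower bound is given in Theorem~\ref{thm:tensor-detail}. For some parameters it determines $\log q$ to within a factor $2+o(1)$ (Remark~\ref{rem:two}).

\renewcommand{\arraystretch}{1.35}
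\begin{table}[t]
\caption{Bounds on the field size. In the first three lines the rate is fixed and $2\le L\le n$. In the last two, $2\le a\le b\le n/2$. The earlier lower bounds follow from \cite{BGM22,BDG24}. The upper bounds are union bounds, which in the first three lines rely on \cite{BGM23}.}\label{tab}
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Earlier lower bound & This work & Upper bound\\
\hline\hline
$L$-optimal linear codes & $2^{\Omega(n)}$ & $2^{\Omega(nL^{1/9})}$ & $2^{O(Ln)}$\\
\hline
\quad over prime fields & $2^{\Omega(n)}$ & $2^{\Omega(nL^{0.36})}$ & $2^{O(Ln)}$\\
\hline
\quad random RS codes & $2^{\Omega(n)}$ & $2^{\Omega(Ln)}$ & $2^{O(Ln)}$\\
\hline\hline
MR $(n,n,a,b)$, $b=O(1)$ & $n^{\Omega(1)}$ & $n^{\Omega(n)}$ & $n^{O(n)}$\\
\hline
MR $(n,n,a,b)$, $b=\Theta(n)$ & $2^{\Omega(n)}$ & $2^{\Omega(n^2)}$ & $2^{O(n^2)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

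\paragraph{Lower bounds for exact optimality.}
Higher-order MDS codes were introduced in \cite{BGM22} and, in the language of list-decoding, in \cite{Rot22}. The first of these works proves the lower bound $q\ge\Omega_\ell(n^{\min\{\ell,k,n-k\}-1})$ for MDS($\ell$) codes. The closest result to ours is the exponential bound of \cite{BDG24}. Its argument is the base case of our induction, and we reproduce it as Lemma~\ref{lem:base}. Kong, Ma, and Ge \cite{KMG21} gave polynomial lower bounds for MR tensor codes with few rows. For grids with global checks, see \cite{GHK17,KLR19,BDG25}. A survey of the area is \cite{BG26}.

\paragraph{Approximate optimality.}
If the radius may fall short of the bound by a constant $\eps>0$, much smaller fields suffice. For fixed $L$ and $\eps$, random RS codes work over fields of quadratic size \cite{GZ23}, and even of linear size \cite{AGL24b}. Alrabiah, Guruswami, and Li \cite{AGL24a} showed that for fixed $L\ge2$ the alphabet must still be exponential in $1/\eps$, even for nonlinear codes and ordinary list-decoding. Our results concern $\eps=0$.

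\paragraph{Sum-product estimates.}
Our use of growth in finite fields goes back to Bourgain, Katz, and Tao \cite{BKT04}. Applying $A+BC$ recursively to unrelated sets is the method of Barak, Impagliazzo, and Wigderson \cite{BIW06} for building extractors. The proof of Lemma~\ref{lem:growth} adapts the ratio-set argument of \cite{BKT04,GK07}, as used for general finite fields in \cite{KS08,LR11}. It ends with a character sum estimate in the manner of S\'ark\"ozy \cite{Sar05}.

\subsection{Technical Overview}

\paragraph{Interpolation as computation.}
Reserve $L+1$ coordinates as memory cells. Build a received word $y$ by setting it to $0$ outside the cells and to $1$ in one cell. Then repeat the following step: choose $k$ coordinates where $y$ is already defined, including at least one cell, interpolate a codeword through them, and copy its value into an unused cell. We call this an \emph{interpolation circuit}. Each step uses one coordinate and one list element, and the configuration stays exactly one agreement short of violating Definition~\ref{def:opt}. If a step ever writes $0$, the zero codeword gains the missing agreement. So in an $L$-optimal code, no circuit writes $0$.

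\paragraph{From circuits to large fields.}
A step that reads one cell and $k-1$ zeros multiplies by a field element. By \cite{BDG24}, the $2^{\Omega(n)}$ choices of zeros give different elements. One would like to say that $T$ steps give $2^{\Omega(Tn)}$ different outputs. However, two long circuits with the same output use the same cells to hold different values, so they cannot be combined into one received word. For random evaluation points, the Schwartz--Zippel lemma shows that such collisions are rare, and this leads to Theorem~\ref{thm:random}.

For an arbitrary code we use that circuits on disjoint cells can be added and multiplied. We show that from any four large sets of size $N$, one of three short formulas either takes $N^{7/6}$ values or takes the value $0$. Sum-product theorems usually have an exception for subfields. Here the subfield case produces the value $0$, which is already forbidden. Thus four times as many cells raise the number of values to the power $7/6$, and $\log_4(7/6)>1/9$.

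\paragraph{Exact differences in tensor codes.}
In the linear system attached to a tensor code, each cell holds a vector in $\F_q^a$ rather than a scalar. When $a\ge2$, two interpolation steps can act on the same two cells at once, in different directions. If their multipliers $\lambda,\lambda'$ are equal, they merely rescale the vector. In general they create a transverse component proportional to $\lambda-\lambda'$. Adding these components over $T$ pairs of steps gives a pattern whose rank drops exactly when
\[
\sum_{t=1}^T w_t\lambda_t(S_t)=\sum_{t=1}^T w_t\lambda_t(S'_t).
\]
Here $S_t$ and $S'_t$ are the chosen sets of zeros, and the coefficients $w_t$ do not depend on them. The two sides are the same function of the choices, so the pigeonhole principle applies.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:circuits} develops interpolation circuits, and Section~\ref{sec:growth} proves the sum-product lemma. Section~\ref{sec:ld} proves Theorems~\ref{thm:ld} and~\ref{thm:random}. Section~\ref{sec:tensor} proves Theorem~\ref{thm:tensor} and depends only on Section~\ref{sec:prelim}.

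\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. The $j$-th coordinate of a word $c$ is $c(j)$. For subsets $A,B$ of a field and a scalar $\kappa$, the sets $A+B$, $A-B$, $AB$, and $\kappa A$ are defined elementwise.

\subsection{Interpolation in MDS Codes}

A linear $[n,k]$ code is \emph{MDS} if every nonzero codeword has at most $k-1$ zeros. Equivalently, any values on any $k$ coordinates extend to a unique codeword.

\begin{fact}\label{fact:interp}
Let $\cC$ be an MDS $[n,k]$ code, let $I\subseteq[n]$ have size $k$, and let $j\notin I$. There are nonzero scalars $\kappa_i$ such that $c(j)=\sum_{i\in I}\kappa_i\,c(i)$ for all $c\in\cC$.
\end{fact}

Indeed, $\kappa_i$ is the value at $j$ of the codeword that is $1$ at $i$ and $0$ on the rest of $I$, and this codeword has no further zeros.

In particular, let $|S|=k-1$ and let $j,j'\notin S$ be distinct. There is a nonzero \emph{multiplier} $\lambda_{j,j'}(S)$ such that $c(j')=\lambda_{j,j'}(S)\,c(j)$ for every codeword $c$ that vanishes on $S$. For an RS code,
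\begin{equation}\label{eq:rs}
\lambda_{j,j'}(S)=\prod_{z\in S}\frac{\alpha_{j'}-\alpha_z}{\alpha_j-\alpha_z}.
\end{equation}

We also use the Schwartz--Zippel lemma: a nonzero polynomial of degree at most $d$ over $\F_q$ vanishes at a uniformly random point with probability at most $d/q$.

\subsection{Tools from Additive Combinatorics}

For a set $H$, let $\Sigma_s(H)$ be the set of all $h_1+\dots+h_s-h_1'-\dots-h_s'$ with $h_i,h_i'\in H$.

\begin{lemma}[Pl\"unnecke--Ruzsa inequality, see \cite{Pet12}]\label{lem:pr}
For finite nonempty subsets $A,H$ of an abelian group and $s\ge1$, we have $|\Sigma_s(H)|\le|A+H|^{2s}/|A|^{2s-1}$.
\end{lemma}

The next result is needed only for the improved exponent over prime fields.

\begin{lemma}[Roche-Newton, Rudnev, and Shkredov \cite{RRS16}]\label{lem:rrs}
There is an absolute constant $c_0\in(0,1]$ such that if $p$ is an odd prime and $A,B,C\subseteq\F_p$ each have at least $N\ge1$ elements, then $|A+BC|\ge c_0\min\{N^{3/2},p\}$.
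\end{lemma}

\section{Interpolation Circuits}\label{sec:circuits}

Throughout this section, $k\ge2$, $L\ge2$, $n\ge k+L$, and $\cC$ is an $L$-optimal $[n,k]$ code over $\F_q$. Definition~\ref{def:opt} with $t=1$ and $y=c_0$ shows that $\cC$ is MDS. We set
\[
P=[L+1],\qquad Z=[n]\setminus P,\qquad M=\binom{|Z|}{k-1}=\binom{n-L-1}{k-1},
\]
and call the elements of $P$ \emph{cells}.

\begin{definition}[Circuits and gadgets]\label{def:circuit}
A \emph{circuit} consists of distinct cells $j_0,\dots,j_s$, where $s\ge1$, and $k$-element sets $I_1,\dots,I_s$ such that
\[
I_r\subseteq Z\cup\{j_0,\dots,j_{r-1}\}\qquad\text{and}\qquad I_r\not\subseteq Z .
\]
To run it, set $y=0$ on $Z$ and $y(j_0)=1$. For $r=1,\dots,s$, let $c_r$ be the codeword that agrees with $y$ on $I_r$, and set $y(j_r)=c_r(j_r)$. We say that step $r$ \emph{reads} $I_r$ and \emph{writes} to $j_r$. The \emph{input cell} is $j_0$, the \emph{output cell} is $j_s$, and the \emph{value} is $y(j_s)$.

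A \emph{gadget on} $W\subseteq P$ is a nonempty family of circuits that use only cells in $W$ and have the same input cell and the same output cell. Its \emph{value set} is the set of values of these circuits.
\end{definition}

The following two lemmas are the only further uses of optimality.

\begin{lemma}\label{lem:nonzero}
Every circuit has a nonzero value.
\end{lemma}

\begin{proof}
Suppose not, and let $r$ be the first step with $y(j_r)=0$. Stop the circuit after this step, and set $y=0$ on all remaining cells. Then $y$ is nonzero exactly at $j_0,\dots,j_{r-1}$, so $\Delta(0,y)=r$. Each of $c_1,\dots,c_r$ agrees with $y$ at one of these cells and is therefore nonzero.

Let $f_1,\dots,f_t$ be the distinct codewords among $c_1,\dots,c_r$, and suppose $f_h$ occurs $r_h$ times. Then $f_h$ agrees with $y$ on the $k$ coordinates read at its first occurrence. It also agrees with $y$ on the $r_h$ cells written at its occurrences. None of these cells had been written before the first occurrence, so they are not among those $k$ coordinates. Hence $\Delta(f_h,y)\le n-k-r_h$, and
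\[
\Delta(0,y)+\sum_{h=1}^t\Delta(f_h,y)\le r+t(n-k)-\sum_{h=1}^t r_h=t(n-k).
\]
The codewords $0,f_1,\dots,f_t$ are distinct, and $1\le t\le r\le L$. This contradicts $L$-optimality.
\end{proof}

\begin{lemma}[cf.\ \cite{BDG24}]\label{lem:base}
On any two cells there is a gadget with $M$ values. In particular, $q>M$.
\end{lemma}

\begin{proof}
Let the cells be $j,j'$. For each $S\subseteq Z$ of size $k-1$, take the one-step circuit that reads $S\cup\{j\}$ and writes to $j'$. Its value is $\lambda_{j,j'}(S)\neq0$.

Suppose that two sets $S\ne S'$ give the same value $\lambda$, and let $c,c'$ be the interpolated codewords. Their zero sets are exactly $S$ and $S'$, so $0,c,c'$ are distinct. Let $y$ be $1$ at $j$, $\lambda$ at $j'$, and $0$ elsewhere. Then
\[
\Delta(0,y)+\Delta(c,y)+\Delta(c',y)\le2+2(n-k-1)=2(n-k),
\]
a contradiction.
\end{proof}

Next we show that gadgets on disjoint cells can be multiplied and added, up to nonzero constants.

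\begin{lemma}\label{lem:compose}
Let $X_1,\dots,X_d$ be the value sets of gadgets on pairwise disjoint sets $W_1,\dots,W_d\subseteq P$. Let $J_1,\dots,J_e$ be a partition of $[d]$ into nonempty sets, and let $W_0$ be a set of $e$ further cells. Then there is a gadget on $W_0\cup W_1\cup\dots\cup W_d$ with value set
\[
\kappa_1\prod_{i\in J_1}X_i+\dots+\kappa_e\prod_{i\in J_e}X_i
\]
for some nonzero scalars $\kappa_1,\dots,\kappa_e$.
\end{lemma}

\begin{proof}
Fix subsets $S_1,S_2\subseteq Z$ of sizes $k-1$ and $k-2$. A \emph{copy step} reads $S_1$ and one cell. An \emph{addition step} reads $S_2$ and two cells. By Fact~\ref{fact:interp}, each writes a linear combination of the cells it reads, with nonzero coefficients that depend only on the cells involved.

Choose one circuit from each gadget, with values $x_1,\dots,x_d$. Take a cell $j_0\in W_0$ as the new input cell. For each part $J_h$, run the circuits indexed by $J_h$ one after another, in a fixed order. Fill the input cell of the first by a copy step from $j_0$. Fill the input cell of each later one by a copy step from the output cell of its predecessor.

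Each chosen circuit reads only $Z$ and its own cells. By linearity, it multiplies the content of its input cell by its value. So the last output cell of part $J_h$ holds $\prod_{i\in J_h}x_i$ times a nonzero constant. Finally, combine these $e$ cells by $e-1$ addition steps that write to the other cells of $W_0$. None of the constants depends on the circuits chosen, so letting the choices vary gives the required gadget.
\end{proof}

\section{A Sum-Product Lemma}\label{sec:growth}

The value sets of different gadgets are unrelated, and we have no control over the constants in Lemma~\ref{lem:compose}. We also cannot assume that these sets avoid subfields. The following lemma is designed for this situation.

\begin{lemma}\label{lem:growth}
Let $N\ge729$ be a real number, and let $A,B,C,D\subseteq\F_q^*$ each have at least $N$ elements. Let $\kappa_1,\dots,\kappa_4\in\F_q^*$. Suppose that each of the sets
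\[
\kappa_1A+BCD,\qquad \kappa_2B+ACD,\qquad \kappa_3A+\kappa_4B+CD
\]
has fewer than $N^{7/6}$ elements. Then $0\in\kappa_3A+\kappa_4B+CD$.
\end{lemma}

We prove two claims first. For $X\subseteq\F_q$ with $|X|\ge2$, define the ratio set
\[
Q(X)=\left\{\frac{x_1-x_2}{x_3-x_4}\,:\,x_1,\dots,x_4\in X,\ x_3\ne x_4\right\}.
\]
If $\xi\notin Q(X)$, then $(x,x')\mapsto x+\xi x'$ is injective on $X\times X$. Thus
\begin{equation}\label{eq:ratio}
|X+\xi X|<|X|^2\quad\Longrightarrow\quad\xi\in Q(X).
\end{equation}

\begin{claim}\label{cl:subfield}
Let $N,A,B,C,D,\kappa_1$ be as in Lemma~\ref{lem:growth}, with $|\kappa_1A+BCD|<N^{7/6}$. Then $K=Q(C)$ is a subfield of $\F_q$ with $|K|<2N^{5/3}$, and each of $B,C,D$ lies in a set of the form $\beta K$.
\end{claim}

\begin{proof}
Let $H=BCD$. Lemma~\ref{lem:pr} gives
\begin{equation}\label{eq:small}
|\Sigma_2(H)|<N^{14/3-3}=N^{5/3}\qquad\text{and}\qquad|\Sigma_3(H)|<N^{7-5}=N^2.
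\end{equation}
Let $(X,Y,W)$ be any ordering of $(B,C,D)$. Take $\xi=\frac{x_1-x_2}{x_3-x_4}\in Q(X)$ and $w,w'\in W$. Expanding the products shows that
\begin{align}
w'(x_3-x_4)\Big(Y+\frac{w}{w'}\,\xi\,Y\Big)&\subseteq\Sigma_2(H),\label{eq:two}\\
w(x_3-x_4)\big(Y+(\xi+1)Y\big)&\subseteq\Sigma_3(H).\label{eq:three}
\end{align}
By \eqref{eq:ratio} and \eqref{eq:small}, both $(w/w')\xi$ and $\xi+1$ belong to $Q(Y)$.

Taking $w=w'$ gives $Q(X)\subseteq Q(Y)$ for every ordering. Hence $Q(B)=Q(C)=Q(D)=K$. It follows that $K$ is closed under adding $1$. It is also closed under multiplication by the subgroup $G\le\F_q^*$ generated by all ratios of two elements of $B$, of $C$, or of $D$. For $\xi\in K$ and $\gamma\in G$ we then have
\[
\xi+\gamma=\gamma(\gamma^{-1}\xi+1)\in K.
\]
Since $0\in K$, the set $K$ contains the set $K'$ of all finite sums of elements of $G$. Now $K'$ is a subring of $\F_q$, and so a subfield. For any $c\in C$ we have $c^{-1}C\subseteq G\subseteq K'$, and therefore $K=Q(c^{-1}C)\subseteq K'$. Thus $K=K'$ is a subfield containing $G$, and each of $B,C,D$ lies in a dilate of $K$.

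It remains to bound $|K|$. For $\xi\in K$, let $e(\xi)$ be the number of solutions of $c_1+\xi c_2=c_3+\xi c_4$ in $C$. For each $\xi$ there are $|C|^2$ solutions with $c_2=c_4$. A quadruple with $c_2\ne c_4$ is a solution for at most one $\xi$. So some $\xi\in K$ has $e(\xi)\le|C|^2+|C|^4/|K|$. By the Cauchy--Schwarz inequality,
\[
|C+\xi C|\ge\frac{|C|^4}{e(\xi)}\ge\frac12\min\{N^2,|K|\}.
\]
On the other hand, $\xi\in Q(B)$, so $|C+\xi C|<N^{5/3}$ by \eqref{eq:small} and \eqref{eq:two}. As $N^2/2\ge N^{5/3}$, we conclude that $|K|<2N^{5/3}$.
\end{proof}

\begin{claim}\label{cl:fourier}
Let $K$ be a field with $r$ elements, and let $B,C,D\subseteq K$ each have at least $N\ge1$ elements. Then
\[
|B+CD|\ge\Big(\frac1r+\frac{r}{N^3}\Big)^{-1}\qquad\text{and}\qquad|K\setminus(B+CD)|\le\frac{r^3}{N^3}.
\]
\end{claim}

\begin{proof}
Let $V=|B||C||D|\ge N^3$, and let $f(x)$ be the number of triples in $B\times C\times D$ with $b+cd=x$. For a nontrivial additive character $\chi$ of $K$, the Cauchy--Schwarz inequality and orthogonality give
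\[
\Big|\sum_{c\in C,\,d\in D}\chi(cd)\Big|^2\le|C|\sum_{c\in K}\Big|\sum_{d\in D}\chi(cd)\Big|^2=r|C||D|.
\]
By Parseval's identity, applied twice,
\[
\sum_{x\in K}\Big(f(x)-\frac Vr\Big)^2
=\frac1r\sum_{\chi\ne1}\Big|\sum_{b\in B}\chi(b)\Big|^2\,\Big|\sum_{c\in C,\,d\in D}\chi(cd)\Big|^2\le rV.
\]
Hence $\sum_xf(x)^2\le V^2/r+rV$. The first bound follows because the support of $f$ has size at least $V^2/\sum_xf(x)^2$. For the second, each $x$ with $f(x)=0$ contributes $V^2/r^2$ to the left side above, so there are at most $r^3/V$ such elements.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
Apply Claim~\ref{cl:subfield} as stated, and again with $A$ and $B$ exchanged. Both applications give the same subfield $K=Q(C)$, of size $r<2N^{5/3}$. So each of $A,B,C,D$ lies in a dilate of $K$.

Each of $\kappa_3A$, $\kappa_4B$, and $CD$ therefore lies in a one-dimensional $K$-subspace of $\F_q$. If two of these subspaces were different, the sum of the two corresponding sets would have at least $N^2$ elements. This is impossible, since $|\kappa_3A+\kappa_4B+CD|<N^{7/6}$. So the three subspaces coincide. Fix $c\in C$ and $d\in D$. Then the sets
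\[
A'=\frac{\kappa_3}{cd}A,\qquad B'=\frac{\kappa_4}{cd}B,\qquad C'=c^{-1}C,\qquad D'=d^{-1}D
\]
lie in $K$, and $|A'+B'+C'D'|<N^{7/6}$.

If $r\ge N^{4/3}$, then $1/r+r/N^3<3N^{-4/3}$. Claim~\ref{cl:fourier} and $N\ge3^6$ would give $|B'+C'D'|>N^{4/3}/3\ge N^{7/6}$, a contradiction. So $r<N^{4/3}$. By Claim~\ref{cl:fourier}, the set $B'+C'D'$ then misses fewer than $N$ elements of $K$. It must meet $-A'$, which proves the lemma.
\end{proof}

\section{Optimal List-Decoding: Proofs of Theorems~\ref{thm:ld} and~\ref{thm:random}}\label{sec:ld}

We keep the notation $P$, $Z$, and $M$ of Section~\ref{sec:circuits}. We prove the following two statements, and then deduce the theorems of the introduction.

\begin{theorem}\label{thm:ld-detail}
Let $k\ge2$, $L\ge2$, $n\ge k+L$, and $M=\binom{n-L-1}{k-1}$. Suppose there is an $L$-optimal $[n,k]$ code over $\F_q$.
\begin{enumerate}
\item[\rm(i)] If $M\ge729$, then $\log q>(L/12)^{1/9}\log M$.
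\item[\rm(ii)] If $q$ is prime and $M\ge M_0$, where $M_0$ is an absolute constant, then $\log q>(L/36)^{0.36}\log M$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:random-detail}
Let $k\ge2$, $L\ge10$, $n\ge k+L$, $M=\binom{n-L-1}{k-1}$, and $T=\lfloor(L-6)/4\rfloor$. Let $q\le M^T$, and let $\alpha_1,\dots,\alpha_n\in\F_q$ be independent and uniform. The probability that they are distinct and define an $L$-optimal $[n,k]$ RS code is at most $2Lk\,M^{-1/7}$.
\end{theorem}

\subsection{Amplifying a Gadget}

Both proofs rest on the following consequence of the last two sections.

\begin{proposition}\label{prop:amplify}
In an $L$-optimal code, suppose that four gadgets on pairwise disjoint sets of cells each have at least $N\ge729$ values. Then on the union of these sets and any three further cells, there is a gadget with at least $N^{7/6}$ values. In particular, if three further cells exist, then $q>N^{7/6}$.
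\end{proposition}

\begin{proof}
Let the value sets be $A,B,C,D$. They lie in $\F_q^*$ by Lemma~\ref{lem:nonzero}. By Lemma~\ref{lem:compose}, there are three gadgets on the given cells whose value sets are nonzero dilates of
\[
\kappa_1A+BCD,\qquad\kappa_2B+ACD,\qquad\kappa_3A+\kappa_4B+CD
\]
for some $\kappa_1,\dots,\kappa_4\in\F_q^*$. By Lemma~\ref{lem:nonzero} again, none of these sets contains $0$. Lemma~\ref{lem:growth} shows that one of them has at least $N^{7/6}$ elements.
\end{proof}

\subsection{Arbitrary Linear Codes}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ld-detail}}]
For (i), we claim that on every set of $3\cdot4^i-1$ cells there is a gadget with at least $M^{(7/6)^i}$ values. For $i=0$ this is Lemma~\ref{lem:base}. The inductive step is Proposition~\ref{prop:amplify}, since $4(3\cdot4^i-1)+3=3\cdot4^{i+1}-1$.

Let $i$ be the largest integer with $3\cdot4^i-1\le L+1$. Then $4^i>L/12$. All values are nonzero and $(7/6)^9>4$, so
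\[
\log q>(7/6)^i\log M\ge4^{i/9}\log M>(L/12)^{1/9}\log M.
\]

For (ii), choose $M_0$ with $M_0^{0.9}\ge\max\{729,c_0^{-100}\}$, where $c_0$ is the constant in Lemma~\ref{lem:rrs}. Since $q>M$, we may assume $L>36$. Put
\[
N_i=\min\big\{M^{1.49^i},\,q^{0.9}\big\}\ge M_0^{0.9}.
\]
We claim that on every set of $3^{i+1}-1$ cells there is a gadget with at least $N_i$ values. For $i=0$ this is again Lemma~\ref{lem:base}. For the inductive step, take three gadgets on disjoint sets of $3^{i+1}-1$ cells, with value sets $A,B,C$ of size at least $N_i$. Using two more cells, Lemma~\ref{lem:compose} gives a gadget on $3^{i+2}-1$ cells with value set $\kappa_1A+\kappa_2BC$. By Lemma~\ref{lem:rrs} and the choice of $M_0$, this set has size at least
\[
c_0\min\{N_i^{3/2},q\}\ge\min\{N_i^{1.49},q^{0.9}\}\ge N_{i+1}.
\]

Now let $i$ be the largest integer with $4(3^{i+1}-1)+3\le L+1$. Then $3^i>L/36$. Proposition~\ref{prop:amplify} gives $N_i<q^{6/7}<q^{0.9}$, so $N_i=M^{1.49^i}$. As $1.49>3^{0.36}$, we obtain $\log q>1.49^i\log M>(L/36)^{0.36}\log M$.
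\end{proof}

\subsection{Random Evaluation Points}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:random-detail}}]
We may assume $M\ge3^7$, since otherwise the stated bound exceeds $1$. We may also assume $q>M$, since otherwise the probability is $0$ by Lemma~\ref{lem:base}.

Fix distinct cells $j_0,\dots,j_T$. For a tuple $\sigma=(S_1,\dots,S_T)$ of $(k-1)$-subsets of $Z$, consider the circuit whose step $t$ reads $S_t\cup\{j_{t-1}\}$ and writes to $j_t$. These $M^T$ circuits form a gadget. If the $\alpha_i$ are distinct, then by \eqref{eq:rs} the value of the circuit is $F_\sigma(\alpha)/G_\sigma(\alpha)$, where
\[
F_\sigma=\prod_{t=1}^T\prod_{z\in S_t}(x_{j_t}-x_z),\qquad G_\sigma=\prod_{t=1}^T\prod_{z\in S_t}(x_{j_{t-1}}-x_z).
\]
For $t\in[T]$ and $z\in Z$, the exponent of $x_{j_t}-x_z$ in $F_\sigma/G_\sigma$ is $\mathbf 1[z\in S_t]-\mathbf 1[z\in S_{t+1}]$, where $S_{T+1}=\emptyset$. These exponents determine $S_T,S_{T-1},\dots,S_1$ in turn. So for $\sigma\ne\sigma'$, the polynomial $F_\sigma G_{\sigma'}-F_{\sigma'}G_\sigma$ is nonzero. Its degree is at most $2Tk$.

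Let $\gamma(\alpha)$ be the fraction of ordered pairs $(\sigma,\sigma')$, including those with $\sigma=\sigma'$, for which this polynomial vanishes at $\alpha$. By the Schwartz--Zippel lemma and the assumption $q\le M^T$,
\[
\mathbb E[\gamma(\alpha)]\le M^{-T}+\frac{2Tk}{q}\le\frac{2Tk+1}{q}.
\]
By Markov's inequality, $\gamma(\alpha)\le q^{-6/7}$ except with probability at most $(2Tk+1)q^{-1/7}$. If this bound holds and the $\alpha_i$ are distinct, the Cauchy--Schwarz inequality shows that the gadget has at least $1/\gamma(\alpha)\ge q^{6/7}$ values.

Since $4(T+1)+3\le L+1$, we can place four such gadgets on disjoint cells and keep three cells free. Suppose the code is $L$-optimal and all four gadgets have at least $q^{6/7}\ge729$ values. Then Proposition~\ref{prop:amplify} gives $q>q$, which is absurd. The probability in the theorem is therefore at most $4(2Tk+1)q^{-1/7}\le2Lk\,M^{-1/7}$.
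\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:ld} and~\ref{thm:random}}]
Let $k=Rn$ and $L'=\min\{L,\lfloor(n-k)/2\rfloor\}$. For large $n$ we have $L'\ge2$ and $L'\ge(1-R)L/3$. Every $L$-optimal code is $L'$-optimal. Since $\binom{x+y}{x}\ge2^{\min\{x,y\}}$,
\[
M=\binom{n-L'-1}{k-1}\ge2^{\min\{k-1,\,(n-k)/2\}}\ge2^{\delta n}
\]
for some $\delta=\delta(R)>0$. Theorem~\ref{thm:ld} now follows from Theorem~\ref{thm:ld-detail} with list size $L'$.

For Theorem~\ref{thm:random}, take $c$ small enough that $2^{cLn}\le M^{L'/13}$ and $c<\delta/7$. If $L'<10$, then $q\le M$, and the probability is $0$ by Lemma~\ref{lem:base}. If $L'\ge10$, then $\lfloor(L'-6)/4\rfloor\ge L'/13$, so Theorem~\ref{thm:random-detail} applies. It bounds the probability by $2n^2\,2^{-\delta n/7}$, which is at most $2^{-cn}$ for large $n$.
\end{proof}

\section{Tensor Codes: Proof of Theorem~\ref{thm:tensor}}\label{sec:tensor}

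The lower bound in Theorem~\ref{thm:tensor} follows from this more general statement.

\begin{theorem}\label{thm:tensor-detail}
Let $a,b\ge2$ and $T\ge1$ be integers, and let $g=\lceil(T-1)/(b-1)\rceil$. Suppose that $m\ge a+2T+2g$ and $n\ge b+T+g$. Then every MR $(m,n,a,b)$ tensor code over $\F_q$ satisfies
\[
q\ge\binom{n-T-g-1}{b-1}^{T}.
\]
\end{theorem}

\subsection{The Linear System of an Erasure Pattern}

We begin with a standard reformulation of correctability; see, for example, \cite{BGM22,BDGGL24}. Consider an $(m,n,a,b)$ tensor code over a field $\F$, with $a<m$ and $b<n$. Let $u_1,\dots,u_m\in\F^a$ and $v_1,\dots,v_n\in\F^b$ be the columns of parity check matrices of $\Ccol$ and $\Crow$. To a pattern $E$ we attach the system
\begin{equation}\label{eq:system}
\langle\varphi_i,v_j\rangle=\langle u_i,\psi_j\rangle\qquad\text{for all }(i,j)\in E,
\end{equation}
in unknowns $\varphi_1,\dots,\varphi_m\in\F^b$ and $\psi_1,\dots,\psi_n\in\F^a$.

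A linear dependency among these equations is a matrix $X$ supported in $E$ with $\sum_jX_{ij}v_j=0$ for all $i$ and $\sum_iX_{ij}u_i=0$ for all $j$. This is exactly a codeword supported in $E$. So the code corrects $E$ if and only if the equations \eqref{eq:system} are linearly independent.

\begin{lemma}\label{lem:mr}
Suppose the tensor code is MR. Then $\Ccol$ and $\Crow$ are MDS. Moreover, for every $E$, the rank of \eqref{eq:system} is at least its rank for any other $(m,n,a,b)$ tensor code in the same characteristic.
\end{lemma}

\begin{proof}
For $J\subseteq[n]$ of size $b$, the pattern $[m]\times J$ is corrected by any tensor code with an MDS row code, and hence by the given code. If a nonzero $c'\in\Crow$ were supported in $J$, then $c\otimes c'$ would be supported in this pattern for any nonzero $c\in\Ccol$. So $\Crow$ is MDS, and by symmetry so is $\Ccol$.

For the second statement, take a maximal independent set of equations for the other code. It corresponds to a pattern $E'\subseteq E$ that the other code corrects. The MR code corrects $E'$ too.
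\end{proof}

Let $\cD=\{(\langle\varphi,v_j\rangle)_{j\in[n]}:\varphi\in\F^b\}$ be the dual of $\Crow$. Then \eqref{eq:system} asks for codewords $f_1,\dots,f_m\in\cD$ and vectors $\psi_j$ such that
\[
f_i(j)=\langle u_i,\psi_j\rangle\qquad\text{for all }(i,j)\in E.
\]
When $a=1$ and all $u_i=1$, this says that each $f_i$ agrees with a common received word on a prescribed set. That is the problem encoded by the intersection matrices of \cite{ST20,GLSTW}. For $a\ge2$ the received word is vector-valued.

\subsection{A Pattern That Computes a Sum of Differences}

Let the parameters be as in Theorem~\ref{thm:tensor-detail}. Designate $1+T+g$ columns as \emph{cells}, and name $T+1$ of them $j_0,j_1,\dots,j_T$. Let $Z$ be the set of all other columns, so that $|Z|=n-T-g-1\ge b-1$. Let $\sigma=(S_1,\dots,S_T)$ and $\sigma'=(S_1',\dots,S_T')$ be tuples of $(b-1)$-subsets of $Z$. We define a pattern $E(\sigma,\sigma')$ by listing the columns it contains in each row.

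\begin{itemize}
\item \emph{Multiplier rows.} For each $t\in[T]$, take two new rows $i_t,i_t'>a$. Row $i_t$ contains $S_t\cup\{j_0,j_t\}$, and row $i_t'$ contains $S_t'\cup\{j_0,j_t\}$.

\item \emph{Addition rows.} Call the cells $j_1,\dots,j_T$ active. While more than one cell is active, choose a set $J$ of $b$ active cells, or all of them if there are fewer. Choose also an unused cell $j$, a set $S\subseteq Z$ of size $b-|J|$, and two new rows with indices greater than $a$. Both rows contain $S\cup J\cup\{j\}$. The cells in $J$ become inactive and $j$ becomes active. After $g$ rounds, a single active cell $j^*$ remains.

\item \emph{Anchor rows.} Row $1$ contains $Z\cup\{j_0,j^*\}$. Row $2$ contains $Z$. Rows $3,\dots,a$ contain all columns.
\end{itemize}

This uses $a+2T+2g\le m$ rows, and the other rows are empty. All choices other than $\sigma$ and $\sigma'$ are fixed once and for all.

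Suppose that $\Ccol$ and $\Crow$ are MDS. Then $\cD$ is an MDS $[n,b]$ code, and we write $\lambda_t(S)=\lambda_{j_0,j_t}(S)$ for its multipliers. Any $a$ of the vectors $u_i$ are independent, so we may choose the parity check matrix with $u_1,\dots,u_a$ equal to the standard basis $e_1,\dots,e_a$. For $i>a$, let $(x_i,y_i)$ be the first two coordinates of $u_i$. For distinct $i,i'>a$, the independence of $u_i,u_{i'},e_3,\dots,e_a$ gives
\begin{equation}\label{eq:indep}
x_iy_{i'}-x_{i'}y_i\ne0 .
\end{equation}
We may therefore define
\begin{equation}\label{eq:theta}
\theta_t=\frac{y_{i_t}\,y_{i_t'}}{x_{i_t}y_{i_t'}-x_{i_t'}y_{i_t}}\qquad(t\in[T]).
\end{equation}

\begin{lemma}\label{lem:pattern}
Suppose that $\Ccol$ and $\Crow$ are MDS. There are nonzero scalars $\kappa_1,\dots,\kappa_T$, depending on $\Crow$ but not on $\Ccol$, $\sigma$, or $\sigma'$, with the following property. Put
\[
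\Phi(\sigma)=\sum_{t=1}^T\kappa_t\,\theta_t\,\lambda_t(S_t)\qquad\text{and}\qquad d_0=ab+b(m-a-2T-2g).
\]
Then the solution space of \eqref{eq:system} for $E(\sigma,\sigma')$ has dimension $d_0+1$ if $\Phi(\sigma)=\Phi(\sigma')$, and dimension $d_0$ otherwise.
\end{lemma}

\begin{proof}
For every $b\times a$ matrix $W$, the assignment $\varphi_i=Wu_i$, $\psi_j=W^{\mathsf T}v_j$ is a solution. Its vectors $\varphi_1,\dots,\varphi_a$ are the columns of $W$. So imposing $f_1=\dots=f_a=0$ lowers the dimension by exactly $ab$. Each empty row contributes $b$ free dimensions. These two contributions add up to $d_0$. It remains to count the solutions with $f_1=\dots=f_a=0$, ignoring the empty rows.

The anchor rows now say three things. First, $\psi_j=0$ for $j\in Z$. Second, for every cell $j$, the vector $\psi_j$ lies in the plane spanned by $e_1$ and $e_2$. Third, the first coordinates of $\psi_{j_0}$ and $\psi_{j^*}$ vanish. Write $\psi_{j_0}=s\,e_2$, and set the condition on $\psi_{j^*}$ aside for the moment. We show that for each $s\in\F$ the remaining equations have exactly one solution.

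Every multiplier or addition row $i$ carries $b+1$ equations. Since $\cD$ is MDS, $b$ of them determine $f_i$, and the last is a condition on the vectors $\psi_j$.

Consider the multiplier rows $i=i_t$ and $i'=i_t'$. The codewords $f_i$ and $f_{i'}$ vanish on $S_t$ and $S_t'$, and their values at $j_0$ are $y_is$ and $y_{i'}s$. Writing $\psi_{j_t}=p_te_1+p_t'e_2$, the two conditions read
\[
x_i\,p_t+y_i\,p_t'=\lambda_t(S_t)\,y_i\,s,\qquad x_{i'}\,p_t+y_{i'}\,p_t'=\lambda_t(S_t')\,y_{i'}\,s.
\]
By \eqref{eq:indep} they have a unique solution, and
\begin{equation}\label{eq:diff}
p_t=\theta_t\big(\lambda_t(S_t)-\lambda_t(S_t')\big)s.
\end{equation}

Next consider a pair of addition rows, both containing $S\cup J\cup\{j\}$. By Fact~\ref{fact:interp}, there are nonzero scalars $\mu_h$ for $h\in J$ such that $f(j)=\sum_{h\in J}\mu_hf(h)$ for every $f\in\cD$ that vanishes on $S$. So the condition imposed by either row $i$ of the pair is
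\[
\Big\langle u_i,\ \psi_j-\sum_{h\in J}\mu_h\psi_h\Big\rangle=0.
\]
All the vectors $\psi$ here lie in the plane spanned by $e_1$ and $e_2$. By \eqref{eq:indep}, the two conditions together are equivalent to $\psi_j=\sum_{h\in J}\mu_h\psi_h$.

Thus every unknown is determined by $s$, and $\psi_{j^*}=\sum_t\kappa_t\psi_{j_t}$, where each $\kappa_t$ is a product of scalars $\mu_h$. By \eqref{eq:diff}, the first coordinate of $\psi_{j^*}$ is $(\Phi(\sigma)-\Phi(\sigma'))s$. The condition we set aside therefore leaves $s$ free if $\Phi(\sigma)=\Phi(\sigma')$, and forces $s=0$ otherwise.
\end{proof}

\subsection{The Lower and Upper Bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tensor-detail}}]
We first exhibit a code for which $\Phi$ is injective. Let $v_j=(1,\alpha_j,\dots,\alpha_j^{b-1})$ for indeterminates $\alpha_1,\dots,\alpha_n$. Let $u_i=e_i$ for $i\le a$, and let the coordinates of the other $u_i$ be further indeterminates. This defines a tensor code with MDS factors over a rational function field over $\F_q$. Call its function $\Phi^*$.

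Let $\sigma\ne\sigma'$. By \eqref{eq:rs} and unique factorization, $\lambda_t(S_t)\ne\lambda_t(S_t')$ whenever $S_t\ne S_t'$. So $\Phi^*(\sigma)-\Phi^*(\sigma')$ is a linear combination of $\theta_1,\dots,\theta_T$ whose coefficients lie in $\F_q(\alpha_1,\dots,\alpha_n)$ and are not all zero. By \eqref{eq:theta}, the $\theta_t$ are nonconstant rational functions in pairwise disjoint sets of the other indeterminates. Hence they are linearly independent over this field, and $\Phi^*(\sigma)\ne\Phi^*(\sigma')$.

Now take an MR code over $\F_q$. Its factors are MDS by Lemma~\ref{lem:mr}, so it has its own function $\Phi$, with values in $\F_q$. Suppose that $\Phi(\sigma)=\Phi(\sigma')$ for some $\sigma\ne\sigma'$. By Lemma~\ref{lem:pattern}, the system for $E(\sigma,\sigma')$ has a solution space of dimension $d_0+1$ for the MR code, and of dimension $d_0$ for the code above. This contradicts Lemma~\ref{lem:mr}. So $\Phi$ is injective, and $q\ge\binom{|Z|}{b-1}^T$.
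\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tensor}}]
For the lower bound, let $T=\lfloor m/16\rfloor\ge m/32$. Since $g\le T-1$ and $a\le m/2$, we have $a+2T+2g\le m$. Also $1+T+g\le2T\le n/8$ and $b\le n/2$, so Theorem~\ref{thm:tensor-detail} applies. For $x\ge2$ we have $7x/8\ge x^{0.8}$. Together with $b-1\ge b/2$, this gives
\[
\binom{n-T-g-1}{b-1}\ge\Big(\frac{7n}{8b}\Big)^{b-1}\ge(n/b)^{0.4b}.
\]
Hence $q\ge(n/b)^{0.4bT}\ge(n/b)^{bm/80}$.

The upper bound is the usual union bound, which we include for completeness. Let $\mathcal E$ be the set of patterns corrected by some $(m,n,a,b)$ tensor code in the characteristic of $\F_q$. The system \eqref{eq:system} has $an+bm\le2bm$ unknowns, so every $E\in\mathcal E$ has at most $2bm\le mn$ elements. Thus $|\mathcal E|\le(en/2b)^{2bm}$.

Regard the coordinates of the $u_i$ and $v_j$ as variables. For each $E\in\mathcal E$, some $|E|\times|E|$ minor of \eqref{eq:system} is a nonzero polynomial over the prime field, of degree at most $2bm$. The product of these polynomials has degree at most
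\[
2bm\,(en/2b)^{2bm}\le(en/b)^{2bm}<(n/b)^{5bm}\le q.
\]
By the Schwartz--Zippel lemma it is nonzero at some point over $\F_q$, and the resulting code corrects every pattern in $\mathcal E$. These include $[m]\times[b]$ and $[a]\times[n]$. As in the proof of Lemma~\ref{lem:mr}, it follows that $v_1,\dots,v_b$ are independent, and so are $u_1,\dots,u_a$. The code therefore has parameters $(m,n,a,b)$, and it is MR.
\end{proof}

\begin{remark}\label{rem:two}
Fix $a\ge2$ and $\beta\in(0,1/2)$. Let $b=\beta n$, and let $m\to\infty$ with $m=o(n)$. In Theorem~\ref{thm:tensor-detail} we may take $T=\lfloor(m-a-2)/2\rfloor$ and $g=1$. With $h$ the binary entropy function, this gives $\log q\ge(\frac12-o(1))\,h(\beta)\,mn$. The union bound over patterns of size at most $an+bm$ shows that $\log q=(1+o(1))\,h(\beta)\,mn$ suffices.
\end{remark}

\section{Future Directions and Open Questions}

\paragraph{Is $2^{\Omega(Ln)}$ necessary for every $L$-optimal code?}
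Theorems~\ref{thm:random} and~\ref{thm:tensor} suggest that it is, but we prove only $2^{\Omega(nL^{1/9})}$. Our argument turns any version of Lemma~\ref{lem:growth} that uses $d$ sets and produces $N^{\gamma}$ values into the exponent $\log_d\gamma$. It reaches the exponent $1$ only if the growth step loses nothing.

\paragraph{Ordinary list-decoding.}
In our violating configurations, the zero codeword is much closer to the received word than the others are. This is why we need the average-radius property. Does the exponent of the field size also grow with $L$ for linear codes that are only assumed to be $(\frac{L}{L+1}(1-R),L)$-list-decodable?

\paragraph{Other shapes of tensor codes.}
Theorem~\ref{thm:tensor} does not cover codes with more than half of the symbols of a row or column as checks. Nor does it cover all grids with $m$ much smaller than $n$ and $a/m>b/n$. Our pattern uses only two of the $a$ dimensions available in each cell, and tight bounds in these ranges may require using more of them.

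\end{document}
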